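# Nearly optimal subsampling for finite-sum composite problems in one and two variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many component evaluations are needed to find an $\varepsilon$-critical point of a finite-sum composite problem in one or two variables, when the $N$ components have $L$-Lipschitz Hessians and the initial gap is at most $\Delta$. The constants $L$ and $\Delta$ are known, and all computation other than these evaluations is free. In two variables, we give a randomized method that needs $\mathcal O(N+N^{5/6}L^{1/3}\Delta^{2/3}\varepsilon^{-1})$ evaluations, whereas the optimal dimension-free bound is of order $N+N^{3/4}L^{1/2}\Delta\varepsilon^{-3/2}$. The method uses only function values, with a different sample size at each length scale. We prove that its bound is optimal up to a squared logarithm among all randomized methods, including those that use gradients and Hessians. In one variable we determine the complexity up to a constant factor. We obtain the corresponding results for deterministic methods as well.

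**Keywords:** Finite-sum optimization, Composite optimization, Subsampling, Oracle complexity, Lower bounds.

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n}F(x):=f(x)+h(x),\qquad f(x):=\frac1N\sum_{i=1}^Nf_i(x),\tag{1}$$

where each $f_i$ has an $L$-Lipschitz Hessian and $h$ is proper, closed and convex. The starting point satisfies $F(x_0)-\inf F\le\Delta$. A point $x$ is *$\varepsilon$-critical* if $\|\nabla f(x)+h'(x)\|\le\varepsilon$ for some $h'(x)\in\partial h(x)$. A *sample* is the evaluation of one component at one point, and it may return the value, the gradient and the Hessian. Throughout,

$$K:=\Delta L^{1/2}\varepsilon^{-3/2},\qquad M:=KN^{-1/4}.$$

Cubic regularization [12] with the full sample needs $\mathcal O(N+NK)$ samples. Gonçalves [8] proposed a variant for (1) in which function values, gradients and Hessians have separate sample sizes. Even the two function values in its acceptance test may use different samples. When the function errors are summable, it makes a subsampled criticality measure smaller than $\varepsilon$ in $\mathcal O((N/m)^{3/2}\varepsilon^{-3/2})$ iterations, where $m$ is the smallest initial sample size. This raises the question of how much can be gained by giving function values sample sizes of their own.

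If the dimension is unrestricted, they cannot improve the known exponents. For $h\equiv0$ and large $K$, deterministic methods need $\Omega(NK)$ samples [6]. The randomized complexity is $\Theta(N+N^{3/4}K)$ [16], and this rate is attained up to logarithms with derivatives alone [14, 17]. The hard instances behind both lower bounds have a dimension that grows with $K$.

In low dimension, function values are known to help when $N=1$. This is the case in one variable [5, 18], and they drive the trapping methods of [4, 11, 15] in the plane. The preprints [19–21] also study a single function in fixed dimension, the first two with a second-order oracle. We claim no novelty for $N=1$. Our subject is the joint dependence on $N$ and $\varepsilon$, which to our knowledge was not known in these dimensions.

Table 1 summarizes our results. The upper bounds hold for every $h$ and use only function values. The lower bounds hold already for $h\equiv0$, and they apply to arbitrary adaptive methods that also receive gradients and Hessians.

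| Dimension | Deterministic | Randomized | Gap between the bounds |
|---|---|---|---|
| $n=1$ | $N\log(2+K)$ | $N\log(2+M)$ | constant |
| $n=2$ | $N+NK^{2/3}$ | $N+N^{5/6}K^{2/3}$ | squared logarithm |

**Table 1** Number of samples needed to find an $\varepsilon$-critical point, when $L$ and $\Delta$ are known and other computation is free.

The term $N^{5/6}K^{2/3}$ is smaller than the dimension-free term $N^{3/4}K$ by the factor $M^{1/3}$. It is smaller than the cost of trapping with the full sample by the factor $N^{1/6}$. For example, when $K=N^{3/4}$, both alternatives cost $N^{3/2}$, while the true complexity is $N^{4/3}$ up to logarithms. We also show that, in one variable, a method without function values needs $\Omega(N+N^{5/6}K^{2/3})$ samples.

Our method combines the parallel cuts of Hollender and Zampetakis [11], the multilevel estimation of Heinrich and Sindambiwe [10], and median elimination [7]. The planar lower bound uses a valley along an unpredictable path [3, 9], as Bubeck and Mikulincer [4] do for a single function. We conceal the valley with weakly biased tables, which [13, 16] use in high dimension. Weak bias does not in general multiply a query lower bound by the cost of detecting the bias [2]. We show that it does for bounds obtained by Aaronson's relational adversary method [1].

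Section 2 presents the method and its complexity, with proofs in Subsection 2.1. Section 3 states the lower bounds, with proofs in Subsection 3.1. Section 4 contains final remarks.

## 2 The method and its sample complexity

We make the following assumption, whose first part is equivalent to assumption (A1) of [8].

**(A1)** Each $\nabla^2f_i$ is $L$-Lipschitz continuous on $\mathbb R^n$, and $F(x_0)-\inf F\le\Delta$. The constants $L,\Delta>0$ and the function $h$ are known.

Replacing $F(x)$ by $F(x_0+\delta x)/(\varepsilon\delta)$, with $\delta=\sqrt{\varepsilon/L}$, we assume from now on that

$$L=\varepsilon=1,\qquad \Delta=K,\qquad x_0=0.$$

The letters $c,C$ denote positive universal constants that may change between occurrences. We set $\nu:=\sqrt N$ for randomized methods and $\nu:=1$ for deterministic methods. Thus $M_\nu:=K/\sqrt\nu$ equals $M$ in the first case and $K$ in the second. We also fix a $C^\infty$ function $\omega\ge0$, supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\omega(\cdot-j)\equiv1$.

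**The multilevel estimate.** Let $E$ be an axis-parallel cube of side $\lambda$ and dimension $d\in\{1,2\}$, and identify its affine hull with $\mathbb R^d$. For $l\ge0$, let $Z_l$ be the grid on $E$ with mesh $\lambda_l:=2^{-l}\lambda$. For $z\in Z_l$, let $q_{l,z}g$ be the quadratic that interpolates a function $g$ at the points $z+\lambda_lv$, where $v\in\mathbb Z_{\ge0}^d$ and $\|v\|_1\le2$. Define

$$P_lg:=\sum_{z\in Z_l}\omega_{l,z}\,q_{l,z}g,\qquad \omega_{l,z}(y):=\prod_{k=1}^d\omega\Big(\frac{y_k-z_k}{\lambda_l}\Big).$$

The deterministic estimate of $f$ on $E$ is $\hat f_E:=P_0f$. The randomized estimate is

$$\hat f_E:=P_0f+\sum_{l=1}^{l_*}(P_l-P_{l-1})f_{\mathcal D_l},\qquad l_*:=\lfloor\log_8N\rfloor,\qquad|\mathcal D_l|=\lceil8^{-l}N\rceil.\tag{2}$$

Here $\mathcal D_l$ is a fresh list of independent uniform indices, and $f_{\mathcal D_l}$ is the average of the corresponding components.

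**The segment search.** Its inputs are an axis-parallel segment $S$, a known lower semicontinuous function $\varphi:S\to\mathbb R\cup\{+\infty\}$, an accuracy $a>0$, and $\beta\in(0,1/2]$. Divide $S$ into $2^m$ equal pieces, where $m\ge0$ is the smallest integer for which their length is at most $(\nu a)^{1/3}$. For $s=0,\dots,m$, perform the following round.

1. Divide each surviving piece into $u_s:=\lceil C_1(3/2)^s\ln(2/\beta)\rceil$ equal parts $E$, and compute $\hat f_E$ on each part.
2. Give each piece as its score the least value of $\hat f_E+\varphi$ over its parts.
3. If $s<m$, keep the half of the pieces with the lowest scores. If $s=m$, return a point attaining the score of the remaining piece.

The universal constant $C_1$, and the constant $c_0$ below, are fixed in Subsection 2.1.

**Algorithm 1.** ***(Multilevel subsampled trapping, $n\le2$)***

**S0.** Set $R_0:=[-5K,5K]^n$, $\varphi_0:=h+\frac14\|\cdot\|$ and $t:=0$.

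**S1.** Let $\rho_t$ be the length of a longest side of $R_t$. If $\rho_t\le c_0\sqrt\nu$, go to **S3**. Otherwise, divide $R_t$ into three equal parts by two cuts $S^1,S^2$ perpendicular to that side, and set

$$\theta_t:=\frac{\rho_t}{24\rho_0},\qquad a_t:=\frac{\theta_t\rho_t}7,\qquad\beta_t:=\frac{2^{-t}}{24}.$$

For $k=1,2$, let $y^k$ be the result of the segment search with inputs $(S^k,\varphi_t,a_t,\beta_t)$. If $n=1$, let $y^k$ be the single point of $S^k$.

**S2.** Using the full sample, choose $x_{t+1}\in\{x_t,y^1,y^2\}$ with the least value of $f+\varphi_t$. Let $R_{t+1}$ be the union of the middle part of $R_t$ and an outer part nearest to $x_{t+1}$. Set

$$\varphi_{t+1}:=\varphi_t+\theta_t\|\cdot-x_{t+1}\|,$$

increase $t$ by one, and return to **S1**.

**S3.** Compute $\hat f_E$ on an $n$-dimensional cube $E\supset R_t$ of side $\rho_t$. Return a minimizer $\bar x$ of $\hat f_E+\varphi_t+\frac14\|\cdot-x_t\|$ over $R_t$.

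**Remark 1** (i) The method evaluates no derivatives. Its sample sizes in (2) range from $N$ on the coarsest grid to at most $8$ on the finest. (ii) Unlike the method of [8], it uses $L$ and $\Delta$, and it may evaluate components outside $\operatorname{dom}h$. It also minimizes known functions of one or two variables globally, which requires no samples.

**Theorem 1** *Assume (A1) and $n\le2$. The deterministic version of Algorithm 1 returns an $\varepsilon$-critical point of (1), and the randomized version does so with probability at least $2/3$. In every run, the number of component function values is at most*

$$CN\log(2+M_\nu)\quad\text{if }n=1,\qquad\qquad CN\big(1+M_\nu^{2/3}\big)\quad\text{if }n=2.$$

*In the original units, the randomized bound for $n=2$ is $C(N+N^{5/6}L^{1/3}\Delta^{2/3}\varepsilon^{-1})$.*

### 2.1 Proof of Theorem 1

The first lemma shows that (2) reduces the interpolation error bound by the factor $\sqrt N$, while increasing the cost only by a constant factor.

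**Lemma 2** *The estimate $\hat f_E$ uses at most $CN$ component function values. For every $\beta\in(0,1/2]$, with probability at least $1-\beta$,*

$$\max_E|\hat f_E-f|+\lambda\max_E\|\nabla\hat f_E-\nabla f\|\le\frac{C_0\lambda^3}{\nu}\sqrt{\ln(2/\beta)}.\tag{3}$$

*Here $C_0$ is universal, and gradients are taken within the affine hull of $E$. The deterministic estimate always satisfies (3).*

*Proof* Level $l$ involves at most $C4^l$ points and at most $2\cdot8^{-l}N$ components. Summing over $l$ gives the cost.

Write $\|g\|_l:=\max_E|g|+\lambda_l\max_E\|\nabla g\|$, so that $\|g\|_0\le2^l\|g\|_l$. Let $g$ have a $1$-Lipschitz Hessian, and let $T_z$ be its quadratic Taylor polynomial at $z\in Z_l$. Within distance $C\lambda_l$ of $z$,

$$|g-T_z|+\lambda_l\|\nabla g-\nabla T_z\|\le C\lambda_l^3.$$

Interpolation reproduces $T_z$. Hence $q_{l,z}g-T_z$, written as a polynomial in $(y-z)/\lambda_l$, has coefficients bounded by $C\lambda_l^3$. The same holds for $q_{l-1,z'}g-T_z$ whenever the supports of $\omega_{l,z}$ and $\omega_{l-1,z'}$ meet.

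The functions $\omega_{l,z}$ sum to one on $E$ and have bounded overlap. Therefore

$$\|P_lg-g\|_l\le C\lambda_l^3,\tag{4}$$

and, on $E$,

$$(P_l-P_{l-1})g=\sum_{z,z'}\omega_{l,z}\,\omega_{l-1,z'}\,(q_{l,z}g-q_{l-1,z'}g).$$

The right-hand side is specified by at most $C4^l$ polynomial coefficients. Each is linear in $g$ and bounded by $C\lambda_l^3$. Moreover, the norm $\|\cdot\|_l$ of any expression of this form is at most $C$ times its largest coefficient in absolute value.

Apply Hoeffding's inequality to each coefficient, and take a union bound. With probability at least $1-\beta$, for all $1\le l\le l_*$,

$$\|(P_l-P_{l-1})(f_{\mathcal D_l}-f)\|_0\le C2^l\lambda_l^3\sqrt{\frac{l+\ln(2/\beta)}{8^{-l}N}}=C\lambda^3\,2^{-l/2}\sqrt{\frac{l+\ln(2/\beta)}N}.$$

These bounds sum to at most $C\lambda^3\sqrt{\ln(2/\beta)/N}$. By (4), we also have $\|P_{l_*}f-f\|_0\le C\lambda^34^{-l_*}\le C\lambda^3N^{-2/3}$. Since

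$$\hat f_E-f=(P_{l_*}f-f)+\sum_{l=1}^{l_*}(P_l-P_{l-1})(f_{\mathcal D_l}-f),$$

inequality (3) follows. The deterministic case is (4) with $l=0$. □

**Lemma 3** *Let $C_1$ be sufficiently large, and let $S$ have length at most $\rho$. The segment search uses at most*

$$CN\big(1+\rho(\nu a)^{-1/3}\big)\ln(2/\beta)$$

*component function values. With probability at least $1-\beta$, and always in the deterministic case, its result $y$ satisfies $(f+\varphi)(y)\le\min_S(f+\varphi)+a$.*

*Proof* The cost is at most $CN\sum_s2^{m-s}u_s\le CN2^m\ln(2/\beta)$, and $2^m\le1+2\rho(\nu a)^{-1/3}$.

Set $e_s:=2^{-s-2}a$ and $p_s:=2^{-s}\beta/6$. Call a piece *accurate* in round $s$ if $|\hat f_E-f|\le e_s$ on all its parts. Apply Lemma 2 to each part with failure probability $p_s/u_s$. Since $\ln(2u_s/p_s)\le Cu_s$, the resulting error bound is at most $Ca\,u_s^{-5/2}$. This is at most $e_s$ when $C_1$ is large, because $(3/2)^{5/2}>2$. So, conditionally on the earlier rounds, each piece is accurate with probability at least $1-p_s$.

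Consider a surviving piece on which the minimum of $f+\varphi$ is least. By Markov's inequality, with probability at least $1-3p_s$, this piece is accurate and fewer than half of the pieces are inaccurate. If this piece is then discarded, some accurate piece with no larger score is kept. In either case, the minimum of $f+\varphi$ over the surviving pieces rises by at most $2e_s$. Similarly, the last round loses at most $2e_m$.

The claim follows from $\sum_s2e_s\le a$ and $\sum_s3p_s\le\beta$. In the deterministic case every piece is accurate. □

*Proof of Theorem 1* Let $T$ be the value of $t$ at Step S3. We have $\rho_t\le(2/3)^{\lfloor t/2\rfloor}\rho_0$, and hence

$$T\le C\log(2+M_\nu),\qquad\sum_t\theta_t\le\tfrac14.$$

Choose $c_0$ so that $C_0c_0^2\sqrt{\ln12}\le1/4$. By Lemma 2, with probability at least $5/6$, the estimate in Step S3 satisfies

$$\max_E\|\nabla\hat f_E-\nabla f\|\le\tfrac14.\tag{5}$$

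The probability that some segment search fails is at most $2\sum_t\beta_t\le1/6$. Assume that no search fails and that (5) holds.

We claim that $x_t\in R_t\cap\operatorname{dom}h$ and

$$(f+\varphi_t)(y)>(f+\varphi_t)(x_t)\quad\text{for all }y\text{ on the boundary of }R_t.\tag{6}$$

For $t=0$, this follows from $F(y)+\frac14\|y\|\ge F(0)-K+\frac54K$. Suppose that it holds for $t$, and let $y$ be on the boundary of $R_{t+1}$. If $y$ is also on the boundary of $R_t$, the inequality persists, because $\varphi_{t+1}\ge\varphi_t$ and $(f+\varphi_{t+1})(x_{t+1})\le(f+\varphi_t)(x_t)$. Otherwise, $y$ lies on a cut at distance at least $\rho_t/6$ from $x_{t+1}$. Then

$$(f+\varphi_{t+1})(y)\ge(f+\varphi_t)(x_{t+1})-a_t+\frac{\theta_t\rho_t}6>(f+\varphi_{t+1})(x_{t+1}).$$

Since $x_{t+1}\in R_{t+1}\cap\operatorname{dom}h$ by construction, the claim follows.

By (5) and (6), the function minimized in Step S3 is larger on the boundary of $R_T$ than at $x_T$. So $\bar x$ lies in the interior of $R_T$. That function is the sum of $\hat f_E+h$ and a convex function with Lipschitz constant at most $3/4$. Its optimality condition gives $\|\nabla\hat f_E(\bar x)+h'(\bar x)\|\le3/4$ for some $h'(\bar x)\in\partial h(\bar x)$. By (5), $\bar x$ is $1$-critical.

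It remains to count the samples. For $n=1$, each iteration and Step S3 cost at most $CN$. For $n=2$, we have $\rho_t(\nu a_t)^{-1/3}\le CM_\nu^{2/3}(\rho_t/\rho_0)^{1/3}$. By Lemma 3, the total cost is at most

$$CN+CN\sum_{t<T}(t+1)\Big(1+M_\nu^{2/3}(\rho_t/\rho_0)^{1/3}\Big)\le CN\big(1+T^2+M_\nu^{2/3}\big)\le CN\big(1+M_\nu^{2/3}\big).\qquad\square$$

## 3 Lower bounds

In this section, a *method* chooses each pair $(i,x)$, and finally its output, as an arbitrary measurable function of the previous answers and a random seed. A deterministic method has no seed. The answer to $(i,x)$ is the exact triple $(f_i(x),\nabla f_i(x),\nabla^2f_i(x))$. A method is *correct* if it returns an $\varepsilon$-critical point with probability at least $2/3$ on every problem with $h\equiv0$ that satisfies (A1).

**Theorem 4** *Let $N\ge1$ and $L,\Delta,\varepsilon>0$. If a correct method uses at most $B$ samples in every run, then*

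$$B\ge cN\log(2+M_\nu)\quad\text{if }n=1,\qquad\qquad B\ge cN\Big(1+\frac{M_\nu^{2/3}}{\log^2(2+M_\nu)}\Big)\quad\text{if }n=2.$$

*Here $M_\nu=M$ for randomized methods and $M_\nu=K$ for deterministic methods.*

The next result shows that the logarithmic bound in one variable requires function values. For $N=1$, the dependence on $\varepsilon$ is due to Zhou and Suzuki [18].

**Theorem 5** *Let $n=1$, and suppose that samples return only the first and second derivatives. If a correct method uses at most $B$ samples in every run, then $B\ge c(N+N^{5/6}K^{2/3})$.*

**Remark 2** (i) By Theorems 1 and 4, Algorithm 1 is optimal, up to the gaps in Table 1, under any pricing in which neither a gradient nor a Hessian is cheaper than a function value. (ii) Lower bounds extend to larger $n$ by adding variables on which nothing depends. Combining this with the upper bound of [16] for $h\equiv0$, we find that $\mathcal O(N)$ samples suffice for randomized methods if and only if $K=\mathcal O(N^{1/4})$. This threshold is the same in every dimension.

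### 3.1 Proof of Theorems 4 and 5

We hide a string $\xi\in\{0,1\}^{\mathcal J}$, with $\mathcal J$ finite, in the components. A *table for $\xi$* is a matrix $(\zeta_{ij})$, with $1\le i\le N$ and $j\in\mathcal J$, such that

$$|\zeta_{ij}|\le2\nu,\qquad\frac1N\sum_{i=1}^N\zeta_{ij}=\xi_j.$$

A *reader* inspects entries adaptively and then produces an output. As before, $\nu=1$ for deterministic readers and $\nu=\sqrt N$ for randomized ones.

**Lemma 6** *Fix a reader that inspects at most $B$ entries. To every string $\xi$ one can assign a random table for $\xi$ such that the resulting law $\mu_\xi$ of the output has the following properties.*

*(a) For any random string $\xi$, the mutual information between $\xi$ and the output is at most $64B/N$.*

*(b) Let $(\xi,\xi')$ be an exchangeable pair of random strings. Suppose that $\mathbb P(\xi_j'=1\mid\xi)\le\kappa$ for every $j$ with $\xi_j=0$. Then*

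$$\mathbb E\,d_{\rm TV}(\mu_\xi,\mu_{\xi'})^2\le256\,\kappa B/N.$$

*Proof* We may assume that no entry is read twice. We define the tables, and we give the reader some extra information through steps called *disclosures*. A disclosure reveals one bit $\xi_j$.

*Deterministic reader.* As in [6], answer $0$ for the first $\lfloor N/2\rfloor$ entries read in each column. At the next reading in column $j$, disclose $\xi_j$, and let all remaining entries equal $\xi_jN/\lceil N/2\rceil$. Complete the unfinished columns in the same way after the run. This gives a fixed table for each $\xi$, and there are at most $2B/N$ disclosures.

*Randomized reader, $N<64$.* Take $\zeta_{ij}=\xi_j$, and regard each reading as a disclosure.

*Randomized reader, $N\ge64$.* Let $k:=\lfloor\sqrt N\rfloor$. Independently for each $j$, draw a uniform vector $(b_{ij})_i\in\{0,1\}^N$ with exactly $\lfloor N/2\rfloor+k\xi_j$ ones. Set $\zeta_{ij}:=(Nb_{ij}-\lfloor N/2\rfloor)/k$, which defines a table for $\xi$. Disclose $\xi_j$ as soon as $\lceil N/4\rceil$ entries of column $j$ have been read, so that there are at most $4B/N$ disclosures.

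In this last case, call a reading *weak* if its column is not yet disclosed. Let $p,p'$ be the conditional probabilities that a weak reading gives $b_{ij}=1$, for the two values of $\xi_j$. Fewer than $N/4$ entries of the column have been read, and $k\le N/8$. Hence $p,p'\in[1/6,5/6]$ and $|p-p'|\le4/(3\sqrt N)$. For every $\bar p$ between $p$ and $p'$, it follows that

$$\frac{(p-p')^2}{\bar p(1-\bar p)}\le\frac{13}N.\tag{7}$$

Now fix the seed, so that the possible histories form a finite tree. Each internal node $\tau$ concerns one column $j(\tau)$. Give it weight $w(\tau)=1$ for a disclosure, $w(\tau)=13/N$ for a weak reading, and $w(\tau)=0$ otherwise. In all three cases, the total weight along a branch is at most $64B/N$.

The law of the outcome at $\tau$ depends on $\xi$ only through $\xi_{j(\tau)}$. If $w(\tau)=0$, this law is the same for all strings under which $\tau$ can occur.

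For (a), the conditional mutual information of a disclosure is at most $\ln2$. That of a weak reading is at most $13/N$, by (7) and the bound of relative entropy by $\chi^2$-divergence. Apply the chain rule and average over the seed.

For (b), let $P_\xi(\tau)$ be the probability of reaching $\tau$. Define $H(P,P'):=PP'/(P+P')$, with $H(0,0):=0$, and note that $H\le\min\{P,P'\}$. With $\pi:=P/(P+P')$ and $\bar p:=\pi p+(1-\pi)p'$, a direct computation gives

$$H(P,P')-H(Pp,P'p')-H\big(P(1-p),P'(1-p')\big)=H(P,P')\,\pi(1-\pi)\,\frac{(p-p')^2}{\bar p(1-\bar p)}.$$

Consider the loss in $H(P_\xi(\tau),P_{\xi'}(\tau))$ when it is replaced by the sum of the same quantity over the children of $\tau$. This loss is at most

$$w(\tau)\min\{P_\xi(\tau),P_{\xi'}(\tau)\}\,\mathbf 1[\xi_{j(\tau)}\ne\xi'_{j(\tau)}].$$

Indeed, there is no loss when the two outcome laws agree or when one of the two probabilities is zero. The remaining weak readings are covered by the identity and (7), and the remaining disclosures by $H\le\min\{P,P'\}$.

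By exchangeability, the expected total loss is at most

$$2\,\mathbb E\sum_\tau w(\tau)P_\xi(\tau)\,\mathbf 1[\xi_{j(\tau)}=0,\ \xi'_{j(\tau)}=1]\le2\kappa\,\mathbb E\sum_\tau w(\tau)P_\xi(\tau)\le\frac{128\kappa B}N.$$

At the root, $H=1/2$. By the Cauchy–Schwarz inequality, the total loss therefore equals

$$\frac12-\sum_{\text{leaves}}H(P_\xi,P_{\xi'})=\frac14\sum_{\text{leaves}}\frac{(P_\xi-P_{\xi'})^2}{P_\xi+P_{\xi'}}\ \ge\ \frac12\,d_{\rm TV}(P_\xi,P_{\xi'})^2.$$

The output is a function of the seed and the leaf. Averaging over the seed and using Jensen's inequality proves (b). □

We next construct the strings used in the plane. Let $X=2^m$, with $m\ge1$. A *path* is a sequence $(\gamma_k)_{k\in\mathbb Z}$ with increments in $\{0,1\}$, such that $\gamma_k=0$ for $k\le0$ and $\gamma_k=\gamma_X$ for $k\ge X$. Let $\mathcal J$ consist of all quadruples $(k,\gamma_{k-1},\gamma_k,\gamma_{k+1})$, with $0\le k\le X$, that arise from some path. The string of a path is the indicator of its own quadruples.

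**Lemma 7** *For all sufficiently large $m$, there is an exchangeable pair of random paths $(\gamma,\gamma')$ with the following properties. Their strings satisfy the hypothesis of Lemma 6(b) with $\kappa=Cm^2/X$, and $|\gamma_X-\gamma'_X|\ge2$ with probability at least $1/2$.*

*Proof* Consider the dyadic blocks $I=\{r2^l+1,\dots,(r+1)2^l\}\subset\{1,\dots,X\}$, with $0\le l<m$. Attach to them independent variables $U_I$, uniform on $[0,1]$, and set

$$\gamma_k:=\Big\lfloor\frac1m\sum_IU_I\,|\{i\in I:i\le k\}|\Big\rfloor.$$

Each integer in $\{1,\dots,X\}$ lies in exactly $m$ blocks, so $\gamma$ is a path. Draw $J$ uniformly from $\{1,\dots,X/2\}$. Obtain $\gamma'$ by redrawing $U_I$ for every block $I\subset[J,X]$. The pair $(\gamma,\gamma')$ is exchangeable, and $\gamma_k=\gamma'_k$ for $k<J$.

If $J\le k\le X$, the interval $[J,k]$ contains a block of size at least $(k-J+1)/4$. Conditioning on everything except the new variable of that block gives, for every integer $r$,

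$$\mathbb P(\gamma_k'=r\mid U,J)\le\frac{4m}{k-J+1}.\tag{8}$$

Fix a quadruple with first entry $k$ that does not belong to $\gamma$. It can belong to $\gamma'$ only if $J\le k+1$. By (8), the probability of this, given $U$, is at most

$$\frac2X\Big(1+\sum_{i=1}^X\frac{4m}i\Big)\le\frac{Cm^2}X.$$

Finally, (8) with $k=X$ gives $\mathbb P(|\gamma_X-\gamma_X'|\le1)\le24m/X$, which is at most $1/2$ for large $m$. □

To turn a path into a function, fix two $C^\infty$ functions:

- $\psi$ is even, equals $1$ on $[-\frac12,\frac12]$, vanishes outside $(-1,1)$, and satisfies $\psi'<0$ on $(\frac12,1)$.
- $\vartheta\ge1$ is nondecreasing, is constant on each component of $\mathbb R\setminus[-3,2]$, and satisfies $\vartheta'\ge4$ on $[-2,1]$.

Set $\Gamma(u):=\sum_k\gamma_k\,\omega(u-k)$ and $\Theta(u):=X\vartheta(u/X)$. The first three derivatives of $\Gamma$ and of $\Theta$ are bounded by $C$. For a small constant $\epsilon_0\in(0,1/2]$, define

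$$g^\xi(u,v):=\sqrt{1+(u+1)^2}+4\epsilon_0\sqrt{1+v^2}-\Theta(u)\,\psi\big(v-\Gamma(u)\big),\tag{9}$$

where $\xi$ is the string of $\gamma$. The last term is a valley that deepens along the path.

**Lemma 8** *If $\epsilon_0$ is a sufficiently small universal constant, then $\|\nabla g^\xi(u,v)\|\le\epsilon_0$ implies $|v-\gamma_X|<1$.*

*Proof* Write $\psi,\psi'$ for the values at $v-\Gamma(u)$, and let $\sigma:=(u+1)/\sqrt{1+(u+1)^2}$. Then

$$\partial_vg^\xi=\frac{4\epsilon_0v}{\sqrt{1+v^2}}-\Theta\psi',\qquad\partial_ug^\xi=\sigma-\Theta'\psi+\Gamma'\Theta\psi'.$$

The first identity gives $|\psi'|\le\Theta|\psi'|\le5\epsilon_0$. For small $\epsilon_0$, the second then gives

$$|\sigma-\Theta'\psi|\le C\epsilon_0\le\tfrac15.\tag{10}$$

Since $\Theta'\psi\ge0$, this excludes $u\le-2$. We show that $\psi>1/2$ in the remaining cases.

If $-2<u<0$, then $\Gamma(u)=0$, and neither term of $\partial_vg^\xi$ has a sign opposite to that of $v$. Hence $|v|/\sqrt{1+v^2}\le1/4$, and so $\psi=1$.

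If $u\ge0$, then (10) gives $\Theta'\psi\ge1/2$, so $\psi\ge c$ for a constant $c$ independent of $\epsilon_0$. By compactness, $|\psi'|$ is bounded away from zero where $c\le\psi\le1/2$. Thus $\psi>1/2$ when $\epsilon_0$ is small.

Now (10) yields $\Theta'(u)<4$. Since $u>-2$, this forces $u>X$. Therefore $\Gamma(u)=\gamma_X$, and $\psi>0$ gives the claim. □

*Proof of Theorems 4 and 5* We proceed in five steps.

**Step 1: the bound $B\ge N/3$.** This is the hidden-component example, also used in [16]. Choose an index $i_*$ and a sign $s\in\{-1,1\}$ uniformly, and set

$$f_i(x):=\|x\|^2/K+2Nsx_1\mathbf 1[i=i_*],$$

where $x_1$ is the first coordinate of $x$. The initial gap is $K$, and the two signs give disjoint sets of $1$-critical points. A method samples $i_*$ with probability at most $B/N$, and otherwise learns nothing about $s$. So it succeeds with probability at most $\frac12+\frac B{2N}$, which gives $B\ge N/3$.

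This proves both theorems when $M_\nu$ is bounded by a constant. From now on, $M_\nu$ is large.

**Step 2: reduction to tables.** In each step below, we use a family of functions $g^\xi=g_*+\sum_j\xi_j\phi_j$, where $g_*$ and the $\phi_j$ do not depend on $\xi$. The family has three properties:

1. Each point lies in the supports of at most $C$ of the functions $\phi_j$. In Step 5, this is required only of their derivatives.
2. The third derivatives of $g_*$ and of every $\phi_j$ are bounded by $CX$.
3. For every string used, $g^\xi(0)-\inf g^\xi\le CX$.

Given a table for $\xi$, define

$$f_i(x):=\frac b{\epsilon_0}\Big(g_*+\sum_j\zeta_{ij}\phi_j\Big)\Big(\frac xb\Big),\qquad b:=C_2\sqrt{\nu X}.$$

If $C_2$ is a large constant, each $\nabla^2f_i$ is $1$-Lipschitz. The average is $f(x)=(b/\epsilon_0)g^\xi(x/b)$, and its initial gap is at most $C\sqrt\nu X^{3/2}$. Hence (A1) holds if $X$ is the largest power of two not exceeding $cM_\nu^{2/3}$, with $c$ small. We make this choice.

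A point $x$ is $1$-critical exactly when $\|\nabla g^\xi(x/b)\|\le\epsilon_0$, a condition that depends on the table only through $\xi$. Each sample can be computed from at most $C$ entries of the table. A correct method thus yields a reader that inspects at most $CB$ entries and finds such a point with probability at least $2/3$.

Steps 3 and 4 use the partition of unity

$$\omega_0:=\sum_{k\le0}\omega(\cdot-k),\qquad\omega_k:=\omega(\cdot-k)\quad(0<k<X),\qquad\omega_X:=\sum_{k\ge X}\omega(\cdot-k).$$

**Step 3: the plane.** Let $g_*$ be the sum of the first two terms of (9). A quadruple $j\in\mathcal J$ with first entry $k$ determines $\Gamma$ on the support of $\omega_k$. So it determines the function

$$\phi_j(u,v):=-\omega_k(u)\,\Theta(u)\,\psi\big(v-\Gamma(u)\big),$$

and (9) equals $g_*+\sum_j\xi_j\phi_j$. The support of $\phi_j$ lies in $\operatorname{supp}\omega_k\times[\gamma_k-2,\gamma_k+2]$, and at most four quadruples share given values of $k$ and $\gamma_k$. This proves property 1. Properties 2 and 3 follow from $\Theta\le CX$ and the derivative bounds on $\Gamma$ and $\Theta$.

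Take the pair of paths from Lemma 7. By Lemma 8, with probability at least $1/2$, the two problems have disjoint sets of $1$-critical points. In that event, correctness implies $d_{\rm TV}(\mu_\xi,\mu_{\xi'})\ge1/3$. Lemma 6(b) gives

$$\frac1{18}\le C\,\frac{m^2}X\cdot\frac BN.$$

Thus $B\ge cNX/m^2$, which proves Theorem 4 for $n=2$.

**Step 4: the line.** Let $\mathcal J:=\{1,\dots,X\}$, $g_*(u):=-u$ and $\phi_j(u):=2u\,\omega_j(u)$. Draw $J$ uniformly from $\{0,\dots,X-1\}$, and set $\xi_j:=\mathbf 1[j>J]$. Then

$$g^\xi(u)=-u\quad\text{for }u\le J,\qquad g^\xi(u)=u\quad\text{for }u\ge J+1,$$

and properties 1–3 hold. Every point with $|(g^\xi)'(u)|\le\epsilon_0$ lies in $(J,J+1)$, so a correct output identifies $J$. Fano's inequality and Lemma 6(a) give

$$\tfrac23\ln X-\ln2\le CB/N.$$

This proves Theorem 4 for $n=1$.

**Step 5: the line without function values.** Take $\nu=\sqrt N$, $\mathcal J:=\{1,\dots,X\}$, $g_*(u):=-u$ and

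$$\phi_j(u):=2X\int_0^u\sum_{k\in\mathbb Z}\omega(s-2j-2Xk)\,ds.$$

Let $\xi$ have a single nonzero entry, at a uniform position $J$. Since $\int\omega=1$, the function $g^\xi$ has period $2X$, and its derivative is at least $-1$. Properties 1–3 follow. Samples now involve only derivatives of the $\phi_j$, so Step 2 applies.

Every point with $|(g^\xi)'(u)|\le\epsilon_0$ is at distance less than one from $2J+2X\mathbb Z$. Different values of $J$ therefore give disjoint sets of such points. Apply Lemma 6(b) to two independent strings, with $\kappa=1/X$. As in Step 3, we obtain $B\ge cNX\ge cN^{5/6}K^{2/3}$, which proves Theorem 5. □

## 4 Conclusion

In one and two variables, with $L$ and $\Delta$ known and only samples counted, giving function values their own sample sizes changes the complexity of problem (1). In the plane, the dimension-free order $N+N^{3/4}\varepsilon^{-3/2}$ improves to $N+N^{5/6}\varepsilon^{-1}$, and no use of gradient or Hessian samples improves this by more than a squared logarithm. On the line, the optimal randomized cost is $\Theta(N\log(2+M))$, and function values are needed to attain it. We have not closed the logarithmic gap in the plane, and our results do not determine the complexity for $n=3$.

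## References

[1] S. Aaronson. Lower bounds for local search by quantum arguments. *SIAM J. Comput.*, 35(4):804–824, 2006.

[2] S. Ben-David and E. Blais. A tight composition theorem for the randomized query complexity of partial functions. In *FOCS*, 2020.

[3] I. Benjamini, R. Pemantle, and Y. Peres. Unpredictable paths and percolation. *Ann. Probab.*, 26(3), 1998.

[4] S. Bubeck and D. Mikulincer. How to trap a gradient flow. In *COLT*, 2020.

[5] S. Chewi, S. Bubeck, and A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. In *ALT*, 2023.

[6] N. Emmenegger, R. Kyng, and A. N. Zehmakan. On the oracle complexity of higher-order smooth non-convex finite-sum optimization. In *AISTATS*, 2022. arXiv:2103.05138.

[7] E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *J. Mach. Learn. Res.*, 7:1079–1105, 2006.

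[8] M. L. N. Gonçalves. Subsampled cubic regularization method with distinct sample sizes for function, gradient, and Hessian. Preprint.

[9] O. Häggström and E. Mossel. Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions. *Ann. Probab.*, 26(3), 1998.

[10] S. Heinrich and E. Sindambiwe. Monte Carlo complexity of parametric integration. *J. Complexity*, 15(3):317–341, 1999.

[11] A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. In *COLT*, 2023.

[12] Y. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.*, 108(1):177–205, 2006.

[13] Y. Peng, Z. Tang, and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

[14] Z. Shen, P. Zhou, C. Fang, and A. Ribeiro. A stochastic trust region method for non-convex minimization. arXiv:1903.01540, 2019.

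[15] S. A. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 3(1):60–80, 1993.

[16] W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Matching upper and lower bounds for higher-order nonconvex finite-sum optimization. arXiv:2609.28202, 2026.

[17] D. Zhou and Q. Gu. Dimension-free complexity bounds for high-order nonconvex finite-sum optimization. In *ICML*, 2022.

[18] H. Zhou and T. Suzuki. On the complexity of finding stationary points of $p$-th order Hölder smooth functions in one dimension. arXiv:2610.16295, 2026.

[19] Deterministic query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle. arXiv:2612.44190.

[20] Randomized query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle. arXiv:2612.46252.

[21] Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959.
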